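# Physics from Blurred Video: Four Clips Identify an Underdamped Oscillator up to Its Lagrangian

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability guarantees for learning physical parameters from video assume that an encoded frame depends on position alone. A real shutter stays open for a positive time, so the frame also shows speed. We determine what an encoder-only pipeline can then identify about $z''+\gamma_1z'+\gamma_0z=0$. Under linear motion blur, one underdamped clip of any length leaves the damping undetermined. Four generic clips that overlap sufficiently in energy leave exactly two fits: the position, and the Lagrangian $z'^2-\gamma_0z^2$, which obeys the same law at double speed. Four is minimal, and the minimum becomes six for encoders that are merely continuous. For an exact exposure of length $2\epsilon$, every non-collapsed $\Lambda$-Lipschitz encoder with residual loss $\mathcal L$ yields parameters within $O(\sqrt{\mathcal L}+\Lambda\epsilon^4)$ of one of these two fits. The blur term is optimal.

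## 1 Introduction

A camera can replace a physical sensor only if its footage determines the quantity being measured. Encoder-only methods make this requirement concrete. They map each frame to a scalar and ask that the scalar obey a differential equation (Garcia et al., 2025). For second-order linear equations, Wang et al. (2026a) showed that this recovers the true coefficients when each position in an interval is visited with three different velocities. In particular, two periods of one underdamped clip suffice.

Their argument needs the encoder to return the same value on all three visits. Sharp frames enforce this, because the three images are identical. Motion blur makes the images differ according to their speeds, and nothing in the training objective stops the encoder from using that difference. The velocity diversity that drives the proof therefore also removes the justification for its hypothesis. We ask:

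> *If each frame shows how fast the object moves, but not in which direction, which physical laws fit the video, and how many clips are needed to exclude the rest?*

**Contributions.** We (i) classify the exact fits under linear blur in every damping regime; (ii) prove that the minimal number of generic underdamped clips is four, or six without differentiability; and (iii) give an error bound for exact exposure that is uniform over encoders and has optimal dependence on the shutter time.

## 2 Related Work

**Encoder-only identifiability.** The closest work is Wang et al. (2026a), whose ODE model and variance floor we retain. Their error bound contains an encoder-mismatch term that is not estimated. Wang et al. (2026b) extend the three-velocity argument to nonlinear scalar laws and study its stability. Both papers assume that the latent is, exactly or approximately, a function of position. We drop that assumption. Zhang et al. (2026) study the inability of single-frame encoders to see velocity, under a hypothesis that excludes blur.

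**Motion from blur.** It is well known that a blurred frame carries motion information (Dai & Wu, 2008) but loses temporal order (Jin et al., 2018). We use this loss of order as the constraint that identifies the dynamics.

**Observables and generic experiments.** Products and powers of Koopman eigenfunctions are again eigenfunctions (Budišić et al., 2012). An encoder that sees both position and signed velocity therefore has many exact fits. Our task is to find those that survive velocity reversal on finitely many trajectories. One step, Lemma B.2, adapts the analytic dimension count of Sontag (2002).

## 3 Problem setting

**ODE model.** Clip $i\in\{1,\dots,M\}$ records, on a compact interval $I_i$, a nonzero solution $z_i$ of

$$z''+\gamma_1z'+\gamma_0z=0,\qquad \gamma_1,\gamma_0>0. \tag{1}$$

Write $\gamma=(\gamma_1,\gamma_0)$, and let $\lambda_1,\lambda_2$ be the roots of $q(p)=p^2+\gamma_1p+\gamma_0$. In the underdamped regime they are $-\zeta\pm i\omega$, and $P=2\pi/\omega$. The energy $\mathcal E=z'^2+\gamma_0z^2$ is strictly decreasing, since $\mathcal E'=-2\gamma_1z'^2$.

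**Generic clips.** Let $y$ solve (1) with $y(0)=1$ and $y'(0)=0$. After shifting its clock, every underdamped clip has the form

$$z_i=e^{s_i}y,\qquad 0\le s_i<\ell:=\zeta P.$$

In the critical and overdamped regimes we consider trajectories with a positive maximum. These have the same form with $s_i\in\mathbb R$, and we put $\ell=\infty$.

A statement holds for *generic* clips if it holds for $s=(s_1,\dots,s_M)$ outside a null set depending only on $\gamma$ and $M$. Underdamped initial conditions drawn from a joint density are almost surely generic.

**Observation model.** Let $\mathcal X(z)$ be the sharp image at position $z$, where $\mathcal X$ is a smooth map into a Hilbert space. The recorded frame is

$$\boldsymbol x_i(t)=\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}\mathcal X\big(z_i(t+r)\big)\,dr. \tag{2}$$

A shared encoder $E$ produces latents $\hat z_i=E(\boldsymbol x_i)$. The standard *linear blur* model replaces $z_i(t+r)$ by $z_i(t)+rz_i'(t)$. The frame is then a smooth function of $(z_i,z_i')$ that is even in $z_i'$.

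**Definition 3.1 (Blur consistency).** Latents are *blur-consistent* if $\hat z_i=f(z_i,z_i')$ on $I_i$ for a single $f\in C^1(\mathbb R^2)$ with $f(z,-v)=f(z,v)$. A pair $\eta=(\eta_1,\eta_0)\in\mathbb R^2$ is *compatible* if some blur-consistent latents, none of them constant, satisfy

$$\hat z_i''+\eta_1\hat z_i'+\eta_0\hat z_i=0\quad\text{on }I_i. \tag{3}$$

Nonconstancy is what a per-clip variance floor enforces.

## 4 Main theoretical results

Section 4.1 treats linear blur and zero residual. Section 4.2 treats the exact exposure (2) and approximate fits.

### 4.1 Identifiability under linear blur

#### 4.1.1 A second exact fit

**Proposition 4.1 (The Lagrangian).** Along every solution of (1), $L=z'^2-\gamma_0z^2$ solves (3) with
$$\eta=\gamma^\star:=(2\gamma_1,\,4\gamma_0).$$
In the overdamped regime, for $\{j,k\}=\{1,2\}$, the function $z'^2-\lambda_j^2z^2$ solves (3) with $\eta=\gamma^{(k)}:=(\gamma_1-2\lambda_k,\,-2\gamma_1\lambda_k)$.

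These identities are elementary. We have $L'=-2\gamma_1z'^2-4\gamma_0zz'$, and differentiating again gives $L''=-2\gamma_1L'-4\gamma_0L$. In $z'^2-\lambda_j^2z^2$ the exponent $2\lambda_j$ cancels, leaving $-\gamma_1$ and $2\lambda_k$.

An encoder that learns $L$ assigns a pendulum one quarter of its true length, with zero residual on any number of clips. Define

$$\mathcal S=\begin{cases}\{\gamma,\gamma^\star\}&\text{underdamped or critical},\\ \{\gamma,\gamma^\star,\gamma^{(1)},\gamma^{(2)}\}&\text{overdamped}.\end{cases}$$

Every element of $\mathcal S$ is compatible. We show that a few clips exclude everything else.

#### 4.1.2 A geometric coverage condition

**Definition 4.2 (Mirror coverage).** A *turning point* of $z_i$ is a zero of $z_i'$. A *mirror pair* of $z_i,z_j$ is a pair of times $(t,\tilde t)$ with
$$z_i(t)=z_j(\tilde t),\qquad z_i'(t)=-z_j'(\tilde t).$$
The clips have *mirror coverage* if, in the interiors of their windows, every two clips have a mirror pair and every clip has two turning points. In the non-oscillatory regimes, one turning point per clip is required.

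For underdamped motion, turning points and mirror pairs recur whenever the energy falls by the factor $e^{\gamma_1P/2}$ (Lemma A.1). Coverage therefore holds, with two mirror pairs for every two clips, if the energy ranges share an interval whose endpoints have ratio greater than $e^{\gamma_1P}$. For example, it suffices to release the object from rest at amplitudes whose ratios are less than $e^{\zeta P}$, and to film each release for two periods.

#### 4.1.3 Underdamped dynamics

**Theorem 4.3 (Four clips suffice).** For $M\ge4$ generic underdamped clips with mirror coverage, the compatible parameters are exactly $\gamma$ and $\gamma^\star$. The corresponding latents are $cz_i$ and $c(z_i'^2-\gamma_0z_i^2)$, with $c\ne0$ common to all clips.

The proof is in App. C.1. Every exact fit thus has the correct damping ratio $\gamma_1/(2\sqrt{\gamma_0})$, and the fit with the smaller $\eta_0$ is the true law.

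For $n\ge1$ and $\kappa\in\mathbb R$, write
$$\eta(n,\kappa)=(2\kappa,\ \kappa^2+n^2\omega^2)$$
for the parameter with roots $-\kappa\pm in\omega$.

**Theorem 4.4 (Three clips do not suffice).** In the underdamped regime the following hold for windows of any length, even if $f$ must be $C^\infty$.

1. For one clip, $\eta(1,\kappa)$ is compatible for every $\kappa\in\mathbb R$.
2. For at most three generic clips, the compatible values of $\eta_1$ are dense in $\mathbb R$.

The proof is in App. C.2. The fits constructed for part 2 oscillate at large multiples of $\omega$.

An encoder might also use the streak length $|z'|$, which is not differentiable at turning points. This raises the number of clips but adds no further unavoidable fit.

**Theorem 4.5 (Continuous encoders need six clips).** In the underdamped regime, allow any continuous $f$ in Definition 3.1.

1. For $M\ge6$ generic clips, every two of which have at least two mirror pairs, the compatible parameters are exactly $\gamma$ and $\gamma^\star$.
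2. For at most five generic clips of any length, the compatible values of $\eta_1$ are dense in $\mathbb R$.

The proof is in App. C.3.

#### 4.1.4 Non-oscillatory and undamped regimes

**Theorem 4.6 (Five clips suffice).** For $M\ge5$ generic critical or overdamped clips with mirror coverage, the set of compatible parameters is $\mathcal S$.

The proof is in App. C.1. Here too, $\gamma$ is the element of $\mathcal S$ with the smallest $\eta_0$.

Damping is essential for a finite list. If $\gamma_1=0$, the even observable $\operatorname{Re}(\sqrt{\gamma_0}\,z+iz')^n$ makes $(0,n^2\gamma_0)$ compatible for every $n\ge1$ and every dataset.

### 4.2 Error bounds with exact exposure

Under (2), friction leaves a faint trace of the direction of motion in the frame. Whether an encoder can use that trace depends on its Lipschitz constant. Define
$$\mathcal L=\sum_i\int_{I_i}(\hat z_i''+\eta_1\hat z_i'+\eta_0\hat z_i)^2\,dt .$$

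**Theorem 4.7 (Finite-exposure error).** Fix $\mathcal X$, constants $B,\tau>0$, and $M\ge4$ generic underdamped clips with mirror coverage. There is a constant $K$ with the following property. Let $0<\epsilon\le1$, and let $E$ be any $C^2$, $\Lambda$-Lipschitz encoder of the frames (2). Suppose $\|\eta\|\le B$, $|\hat z_i|\le B$, and each $\hat z_i$ has variance at least $\tau^2$ on $I_i$. Then

$$\min\{\|\eta-\gamma\|,\ \|\eta-\gamma^\star\|\}\le K\big(\sqrt{\mathcal L}+\Lambda\epsilon^4\big). \tag{4}$$

If also $\Lambda\epsilon^2\le1/K$, the left side can be replaced by $\|\eta-\gamma\|$.

**Theorem 4.8 (Both scales are sharp).** Suppose $z,z^2,z^3$ are continuous affine functions of $\mathcal X(z)$ on an open interval containing the observed positions. Fix any finite set of underdamped clips and $\tau>0$. For all small $\epsilon$, there are smooth encoders with $\mathcal L=0$, uniformly bounded latents, and variances at least $\tau^2$, that achieve each of the following:

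1. $\eta=\gamma^\star$, with $\Lambda=O(\epsilon^{-2})$;
2. $\eta=\eta(1,\kappa)$, with $\Lambda=O(1+|\kappa-\zeta|\,\epsilon^{-4})$, uniformly for $\kappa$ in any compact set.

The proofs are in Apps. C.4 and C.5. The hypothesis of Theorem 4.8 holds for a smooth spot translating over a dark background, by taking spatial moments of the image. Together the two theorems give three regimes.

| Encoder sensitivity | Parameters with vanishing residual as $\epsilon\to0$ |
|---|---|
| $\Lambda\ll\epsilon^{-2}$ | $\gamma$ only |
| $\epsilon^{-2}\ll\Lambda\ll\epsilon^{-4}$ | $\gamma$ and $\gamma^\star$ |
| $\Lambda\gg\epsilon^{-4}$ | every damping, for any number of clips |

## 5 Conclusion

Motion blur raises the minimal number of underdamped clips from one to four and creates exactly one unavoidable false fit, the Lagrangian. With exact exposure, recovering the damping also requires a bound on the encoder's sensitivity.

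Our analysis is noiseless and in continuous time. It does not say which fit gradient descent selects, and the constant in (4) is not explicit. We have not determined whether five clips are minimal in the non-oscillatory regimes.

## Appendix A. Geometry of mirror pairs

Throughout the appendices, solutions of (1) and (3) are extended to all of $\mathbb R$. A *chamber* is the open set of admissible $s$ whose coordinates have a prescribed strict order. Each chamber is convex and has $0$ in its closure. An analytic function on a chamber either vanishes identically or has a null zero set.

**Lemma A.1 (Mirror times).** There is a continuous $T:(-\ell,\ell)\to\mathbb R$, analytic away from $0$, with a convergent expansion in the real cube root near $0$,
$$T(u)=c_1u^{1/3}+c_2u^{2/3}+\cdots,\qquad c_1c_2\ne0,$$
such that the following holds for $t_{ij}:=T(s_j-s_i)$. In the underdamped regime, the mirror pairs of $z_i,z_j$ are $(t_{ij}+kP/2,\ t_{ji}+kP/2)$ for $k\in\mathbb Z$. Otherwise the only mirror pair is $(t_{ij},t_{ji})$.

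*Proof.* Write $y=e^\rho\cos\theta$ and $y'=-\sqrt{\gamma_0}\,e^\rho\sin\theta$, with $\theta(0)=0$. Then
$$\theta'=d(\theta):=\sqrt{\gamma_0}-\gamma_1\sin\theta\cos\theta,\qquad \rho'=-\gamma_1\sin^2\theta .$$
The angle increases through the component $J$ of $\{d>0\}$ containing $0$. Regard $t$ and $\rho$ as functions of $\theta\in J$.

In the underdamped regime $J=\mathbb R$, and adding $\pi$ to $\theta$ adds $P/2$ to $t$ and $-\ell/2$ to $\rho$. Otherwise $J=(-\pi/2-\theta_+,\theta_+)$ with $0<\theta_+\le\pi/4$, and $\rho\to-\infty$ at $\theta_+$.

A mirror pair has angles $\theta+k\pi$ and $-\theta+k\pi$, where $k=0$ in the non-oscillatory case. Its two radii agree exactly when
$$h(\theta):=\rho(\theta)-\rho(-\theta)=s_j-s_i .$$
The function $h$ is odd, and
$$\frac{dh}{d\theta}=-\gamma_1\sin^2\theta\,\Big(\frac1{d(\theta)}+\frac1{d(-\theta)}\Big).$$
It maps $(-\pi,\pi)$, respectively $(-\theta_+,\theta_+)$, bijectively onto $(-\ell,\ell)$. Its only critical point there is a zero of order three at $0$. Hence $h^{-1}(u)$ is locally an odd analytic function of $u^{1/3}$ with nonzero linear term.

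Put $T=t\circ h^{-1}$. The expansion follows from $t(\theta)=\theta/\sqrt{\gamma_0}+\gamma_1\theta^2/(2\gamma_0)+O(\theta^3)$. ∎

**Lemma A.2 (Independence).** For generic underdamped clips, $P$ and the numbers $t_{ij}$, $i\ne j$, are linearly independent over $\mathbb Q$.

*Proof.* Otherwise some nontrivial integer relation $\sum m_{ij}t_{ij}=mP$ holds throughout a chamber. Applying $\partial_{s_i}\partial_{s_j}$ shows that $m_{ij}T(u)+m_{ji}T(-u)$ is affine on one side of $0$. The terms $u^{1/3}$ and $u^{2/3}$ give $m_{ij}-m_{ji}=m_{ij}+m_{ji}=0$. So all coefficients vanish, a contradiction. ∎

Blur-consistent latents $w_i$ satisfy two conditions:

- **(M)** $w_i(t)=w_j(\tilde t)$ at mirror pairs;
- **(T)** $w_i'=0$ at turning points, because $\partial_vf(z,0)=0$.

The next lemma is the converse.

**Lemma A.3 (Extension).** Consider underdamped clips with distinct $s_i$. If analytic functions $w_i$ satisfy (M) on $\mathbb R$, then $w_i=f(z_i,z_i')$ on $I_i$ for a continuous $f$ that is even in $v$. If they also satisfy (T), then $f$ can be chosen $C^\infty$.

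*Proof.* Each $\mathcal E_i$ is a homeomorphism from $\mathbb R$ onto $(0,\infty)$. The curves $(z_i,\mathcal E_i)$ are therefore closed topological embeddings in the half-plane $\mathcal E>0$, and they meet only at mirror pairs. By (M) and Tietze's theorem, $w_i=F(z_i,\mathcal E_i)$ for a continuous $F$.

Under (T), we construct a smooth $F$ locally and glue by a partition of unity. This is immediate at a regular point lying on one curve.

At an intersection, exactly two curves meet and $v\ne0$, because a phase point determines its orbit. Their slopes $d\mathcal E/dz=\mp2\gamma_1v$ differ. In coordinates where the curves are the axes, add the two prescribed functions and subtract their common value.

At a turning point, choose an analytic parameter $r$ with $z-z_0=\pm r^2$. Since $\mathcal E'$ has a zero of order exactly two, and by (T),
$$\mathcal E=A_0(r^2)+r^3A_1(r^2),\qquad w_i=B_0(r^2)+r^3B_1(r^2),$$
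with analytic coefficients and $A_1(0)\ne0$. Thus $r^2$, $r^3$ and $w_i$ are restrictions of analytic functions of $(z,\mathcal E)$.

Finally, cut $F$ off near $\mathcal E=0$ and put $f(z,v)=F(z,v^2+\gamma_0z^2)$. ∎

## Appendix B. Two rigidity lemmas

Let $C=C_\eta$ and $S=S_\eta$ solve (3) with initial data $(1,0)$ and $(0,1)$. Define
$$H(\eta;s_1,s_2,s_3)=C(t_{12})C(t_{23})C(t_{31})-C(t_{21})C(t_{32})C(t_{13}).$$

**Lemma B.1 (Triangle rigidity).** If $\eta_0\ne0$ and $H(\eta;\cdot)$ vanishes on a nonempty open set, then $\eta\in\mathcal S$.

*Proof.* **Step 1 (a homogeneous even observable).** The function $H$ vanishes on a whole chamber. For small $u$, put
$$g(u)=\log C(T(u))-\log C(T(-u)).$$
Then $g(a)+g(b)=g(a+b)$ for small $a,b>0$. Since $g$ is continuous and odd, $g(u)=nu$ for some real $n$.

At $t=T(u)$ and $\tilde t=T(-u)$ we have
$$y(t)=e^uy(\tilde t),\qquad y'(t)=-e^uy'(\tilde t),\qquad C(t)=e^{nu}C(\tilde t).$$
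The slope $p=y'/y$ satisfies $p'=-q(p)$, so it is an analytic coordinate near $t=0$. It takes opposite values at $t$ and $\tilde t$. Hence $C=y^n\varphi(p)$, where $\varphi$ is analytic and even with $\varphi(0)=1$.

**Step 2 (the observable is a polynomial).** Substitution into (3) gives
$$q^2\varphi''+q\,(q'-2np-\eta_1)\varphi'+(n^2p^2-nq+n\eta_1p+\eta_0)\varphi=0. \tag{5}$$
Being even, $\varphi$ also solves the reflected equation, whose leading coefficient is $q(-p)^2$. The roots of $q$ have negative real part, so $q(p)^2$ and $q(-p)^2$ are coprime. A polynomial combination of the two equations is therefore monic with polynomial coefficients, and $\varphi$ is entire.

Equation (5) has at worst a regular singularity at infinity. Thus $\varphi$ grows polynomially and is a polynomial, say of degree $k$. The coefficient of $p^{k+2}$ in (5) gives $(k-n)(k-n+1)=0$. So $n\in\{k,k+1\}$, and $f(z,v)=z^n\varphi(v/z)$ is a real homogeneous polynomial, even in $v$. It satisfies
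$$(X^2+\eta_1X+\eta_0)f=0,\qquad X=v\partial_z-(\gamma_1v+\gamma_0z)\partial_v .$$

**Step 3 (the degree is at most two).** Suppose $n\ge3$, and put $\psi_j=v-\lambda_jz$. By evenness, $\psi_j$ and $v+\lambda_jz$ divide $f$ to the same order. The form $v+\lambda_jz$ is proportional to neither $\psi_1$ nor $\psi_2$.

First let $\lambda_1=\lambda_2=\lambda$. In the coordinates $(z,\psi_1)$, the operator $X-n\lambda$ acts on forms of degree $n$ as the nilpotent operator $\psi_1\partial_z$. Since a quadratic polynomial in $X$ kills $f$, we get $\partial_z^2f=0$ in these coordinates. Thus $\psi_1^{n-1}$ divides $f$, which forces $2(n-1)\le n$, a contradiction.

Now let $\lambda_1\ne\lambda_2$. Then $X\psi_1=\lambda_2\psi_1$ and $X\psi_2=\lambda_1\psi_2$, so the monomials of degree $n$ in $\psi_1,\psi_2$ are eigenvectors with distinct eigenvalues. The form $f$ involves at most two of them, and by evenness it involves exactly two:
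$$f=c\,\psi_1^a\psi_2^b(\psi_1^m-\beta\psi_2^m),\qquad m\ge1,\quad c\beta\ne0 .$$
The last factor is squarefree, so $a,b\le1$. If $a=1$, it vanishes on $v=-\lambda_1z$, so $\beta=(2\lambda_1/(\lambda_1+\lambda_2))^m$. Likewise, $b=1$ gives $\beta=((\lambda_1+\lambda_2)/(2\lambda_2))^m$. Up to symmetry there are three cases.

- If $a=b=0$, the vanishing coefficients of $v$ and $v^3$ give $\lambda_1^{n-1}=\beta\lambda_2^{n-1}$ and $\lambda_1^{n-3}=\beta\lambda_2^{n-3}$. Then $\lambda_1^2=\lambda_2^2$, which is impossible.
- If $a=b=1$, then $(4\gamma_0/\gamma_1^2)^m=1$. This means $\lambda_1=\lambda_2$, which is excluded.
- If $a=1$ and $b=0$, the roots are real because $f$ is real. Put $r=\lambda_1/\lambda_2>0$. The coefficient of $v$ gives
$$(m+1)\Big(\frac{1+r}2\Big)^m-1-mr=0 .$$
Since $m=n-1\ge2$, the left side is strictly convex for $r\ge0$, negative at $0$, and zero at $1$. Hence $r=1$, which is again excluded.

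**Step 4 (low degrees).** The function $C$ determines $\eta$, since $C''(0)=-\eta_0\ne0$ and $C'''(0)=\eta_1\eta_0$. Degree $0$ is thus impossible, and degree $1$ gives $C=y$ and $\eta=\gamma$.

In degree $2$ we have $C=y^2-\beta y'^2$ with $\beta$ real. For distinct roots, $y=b_1e^{\lambda_1t}+b_2e^{\lambda_2t}$ with $b_1b_2\ne0$, and
$$C=\sum_{j,k}b_jb_k(1-\beta\lambda_j\lambda_k)e^{(\lambda_j+\lambda_k)t}.$$
One of the three exponentials must cancel, so $1/\beta\in\{\gamma_0,\lambda_1^2,\lambda_2^2\}$. The last two values are real only in the overdamped regime. For a double root, the term $t^2e^{2\lambda t}$ must cancel, so $1/\beta=\gamma_0$. Proposition 4.1 now gives $\eta\in\mathcal S$. ∎

**Lemma B.2 (Elimination).** Let $\Theta$ be a real analytic manifold of dimension $d$. Let $G(\eta;s_1,\dots,s_m)$ be analytic on the product of $\Theta$ with each chamber. Suppose there is no $\eta\in\Theta$ for which $G(\eta;\cdot)$ vanishes on a nonempty open set. Then, for almost every $s=(s_1,\dots,s_{m+d})$, no $\eta\in\Theta$ makes $G$ vanish on all $m$-element subtuples of $s$.

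*Proof.* Over each chamber, the set of offending pairs $(\eta,s)$ is real analytic. It is therefore a countable union of analytic submanifolds (Bierstone & Milman, 1988).

Suppose one of these has dimension at least $m+d$. Near a point where its projection to $\Theta$ has maximal rank, a fiber is a manifold of dimension at least $m$ in $s$-space. Its projection to some $m$ coordinates contains an open set, contrary to the hypothesis. So all the submanifolds have dimension less than $m+d$, and their projections to $s$-space are null. ∎

## Appendix C. Proofs

### C.1 Proofs of Theorems 4.3 and 4.6

We use only that the $w_i$ are nonconstant solutions of (3) satisfying (M) and (T) at the times that witness coverage.

**Step 1 (turning points).** In the underdamped regime, $w_i'$ is a nonzero solution of (3) with two zeros $P/2$ apart. This forces $\eta=\eta(n,\kappa)$ for some integer $n\ge1$ and real $\kappa$. Every solution of (3) then satisfies
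$$w(t+P/2)=(-1)^ne^{-\kappa P/2}w(t). \tag{6}$$
In particular $w_i'(0)=0$. In the other regimes, $w_i'(0)=0$ is condition (T) itself. In all cases $w_i=a_iC$, and nonconstancy gives $a_i\ne0$ and $\eta_0\ne0$.

**Step 2 (mirror pairs).** By Lemma A.1, together with (6) in the underdamped case, condition (M) becomes
$$a_iC(t_{ij})=a_jC(t_{ji}). \tag{7}$$
Multiplying around a triangle shows that $H$ vanishes on every triple of clips.

**Step 3 (elimination).** By Lemma B.1, we may apply Lemma B.2 with $G=H$ and $m=3$. In the underdamped regime take $\Theta=\{\eta(n,\kappa):\kappa\in\mathbb R\}\setminus\mathcal S$ for each $n$, so that $d=1$. Otherwise take $\Theta=\{\eta_0\ne0\}\setminus\mathcal S$, so that $d=2$. Hence four, respectively five, generic clips force $\eta\in\mathcal S$.

**Step 4 (the latents).** For $\eta\in\mathcal S$, the numbers $C(t_{ij})$ are generically nonzero, because they are analytic on each chamber and tend to $1$ as $s\to0$. Then (7) determines $(a_i)$ up to a common factor. The position and the observables of Proposition 4.1 supply these solutions. ∎

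### C.2 Proof of Theorem 4.4

For $\eta=\eta(n,\kappa)$,
$$C(t)=e^{-\kappa t}\Big(\cos n\omega t+\frac{\kappa}{n\omega}\sin n\omega t\Big), \tag{8}$$
which satisfies (T). By (6) and Lemma A.3, this $\eta$ is compatible whenever (7) has a solution with all $a_i\ne0$. For one clip there is no equation, which proves part 1.

For part 2 it suffices to treat three clips. Fix $\kappa_0\in\mathbb R$ and choose $\alpha>0$ with $\alpha e^{\kappa_0t_{ij}}<1$ for all $i\ne j$. By Lemma A.2 and Kronecker's theorem, there is a sequence $n\to\infty$ along which $\cos n\omega t_{ij}\to\alpha e^{\kappa_0t_{ij}}$ for all six pairs. Locally uniformly in $\kappa$,
$$C(t_{ij})\to\alpha e^{-(\kappa-\kappa_0)t_{ij}},\qquad H\to\alpha^3\big(e^{-(\kappa-\kappa_0)\Sigma_+}-e^{-(\kappa-\kappa_0)\Sigma_-}\big).$$
Here $\Sigma_+=\sum_it_{i,i+1}$ and $\Sigma_-=\sum_it_{i+1,i}$, with cyclic indices.

Lemma A.2 gives $\Sigma_+\ne\Sigma_-$, so the limit changes sign at $\kappa_0$. Hence $H$ has zeros $\kappa_n\to\kappa_0$ at which all $C(t_{ij})$ are positive. At these zeros, (7) has a positive solution. ∎

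### C.3 Proof of Theorem 4.5

Only condition (M) is now available. Steps 1–3 prove part 1.

**Step 1 (the frequency).** Suppose $\eta$ is compatible and not of the form $\eta(n,\kappa)$. The solution $w_i(t_{ij}+\cdot)-w_j(t_{ji}+\cdot)$ has two zeros $P/2$ apart, so it vanishes identically. Going around triangles shows that $w_1$ has the periods
$$(t_{12}-t_{21})+(t_{2k}-t_{k2})+(t_{k1}-t_{1k}),\qquad k=3,4.$$
These are rationally independent by Lemma A.2. Thus $w_1$ is constant, a contradiction.

So $\eta=\eta(n,\kappa)$. Write $w_i=a_iC+b_iS$. On five clips, (M) is equivalent by (6) to the ten linear equations
$$R_e:=w_i(t_{ij})-w_j(t_{ji})=0,\qquad e=ij,\ i<j,$$
in the ten unknowns $a_i,b_i$. Let $D(\eta;s)$ be their determinant. By Lemma B.2 with $m=5$ and $d=1$, it suffices to show that $\eta\in\mathcal S$ whenever $D(\eta;\cdot)$ vanishes on a chamber.

**Step 2 (separating the cube roots).** Let $\mathbb K$ be the field of meromorphic germs at $0\in\mathbb C^5$, and put $r_e=(s_j-s_i)^{1/3}$. The ten differences are pairwise nonassociate primes in the ring of convergent power series. By Kummer theory, the monomials $\prod_er_e^{m_e}$ with $0\le m_e\le2$ form a basis of $\mathbb K(r)$ over $\mathbb K$.

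By Lemma A.1,
$$R_e=R_e^0+r_eR_e^1+r_e^2R_e^2,$$
where the coefficients of each $R_e^m$ are analytic in $s_j-s_i$. At $s=0$,
$$R_e^0=a_i-a_j,\qquad R_e^1=c_1(b_i+b_j). \tag{9}$$

Delete any row $e$ and the column $a_1$. The remaining nine edges of the complete graph split into a five-cycle and a path through all five vertices. In the resulting minor, the coefficient of $\prod_{e'\in\text{cycle}}r_{e'}$ is the determinant formed from $R^1$ on the cycle and $R^0$ on the path. By (9) it is nonzero at $s=0$, because the cycle is odd.

Since $D=0$, the kernel is a line, spanned by a vector with $a_1=1$. By Cramer's rule its entries lie in $\mathbb K(r_{e'}:e'\ne e)$. This holds for every $e$, so the entries lie in $\mathbb K$. The vector therefore satisfies all thirty equations $R_e^m=0$.

**Step 3 (reduction to triangles).** By (9), the rows $R^0_{12},R^0_{13},R^1_{12},R^1_{13},R^1_{23}$ determine $(a_2,a_3,b_1,b_2,b_3)$ as an analytic function of $(s_2-s_1,s_3-s_1)$. Its value at $0$ is $(1,1,0,0,0)$.

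The triangle $\{1,4,5\}$ likewise expresses $b_1$ as a function of $(s_4-s_1,s_5-s_1)$. Hence $b_1$ is constant, and so zero. All $a_i$ are nonzero, so we may renormalize at any other vertex and obtain $b_i=0$ for all $i$. Thus (7) holds near $s=0$, and Lemma B.1 gives $\eta\in\mathcal S$.

**Step 4 (five clips fail).** Now write $w_i=e^{-\kappa t}(a_i\cos n\omega t+b_i\sin n\omega t)$, with indices modulo $5$, and fix $\kappa_0$. As in App. C.2, choose $n\to\infty$ so that
$$\cos n\omega t_{i,i\pm1}\to\alpha e^{\kappa_0t_{i,i\pm1}},\qquad n\omega t_{i,i\pm2}\to\pm\pi/2\pmod{2\pi}.$$

In the limit, the rows for the edges $\{i,i+2\}$ are, up to sign,
$$e^{-\kappa t_{i,i+2}}b_i+e^{-\kappa t_{i+2,i}}b_{i+2}.$$
They form a nonsingular system for $b$, since the cycle is odd and the coefficients are positive. The limiting matrix is block triangular. Its determinant is a nonvanishing factor times $e^{-(\kappa-\kappa_0)\Sigma_+}-e^{-(\kappa-\kappa_0)\Sigma_-}$, with the sums now taken around the five-cycle.

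This determinant changes sign at $\kappa_0$, where the kernel is spanned by $a=(1,\dots,1)$, $b=0$. For large $n$, the true matrix is therefore singular at some $\kappa_n\to\kappa_0$, with a kernel vector in which every $a_i$ is nonzero. Lemma A.3 makes $\eta(n,\kappa_n)$ compatible. ∎

### C.4 Proof of Theorem 4.7

Put $\delta=\sqrt{\mathcal L}+\Lambda\epsilon^4$. If (4) fails for every $K$, there is a sequence along which its left side divided by $\delta$ tends to infinity. Since $\eta$ is bounded, $\delta\to0$. The frames are bounded, so the variance floor bounds $\Lambda$ from below. Hence $\epsilon\to0$.

**Step 1 (blurred frames).** Let $\bar z_i(t)$ be the mean of $z_i$ over $[t-\epsilon,t+\epsilon]$. Write $\sinh(\lambda_1\epsilon)/(\lambda_1\epsilon)=\varrho e^{\lambda_1\sigma}$, with real $\varrho\to1$ and $\sigma\to0$. Then $\bar z_i(t)=\varrho z_i(t+\sigma)$ for every clip.

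Let $\mu_2,\mu_3$ be the central moments of $z$ over the exposure. They are even functions of $\epsilon$. From $z(t+r)-\bar z(t)=rz'+\frac12(r^2-\epsilon^2/3)z''+O(\epsilon^3)$ we obtain
$$\mu_2=\tfrac13\epsilon^2\bar z'^2+O(\epsilon^4),\qquad \mu_3=\tfrac2{15}\epsilon^4\bar z'^2\bar z''+O(\epsilon^6). \tag{10}$$
Expanding $\mathcal X$ about $\bar z$ gives
$$\boldsymbol x=\mathcal X(\bar z)+\tfrac16\epsilon^2\mathcal X''(\bar z)\,\bar z'^2+O(\epsilon^4).$$
Moreover, $\bar z'(t)=0$ means $z(t+\epsilon)=z(t-\epsilon)$, which implies $\boldsymbol x'(t)=0$ exactly. Thus the shifted latents $\hat z_i(\cdot-\sigma)$ satisfy (T) exactly, and (M) up to $O(\Lambda\epsilon^4)$, at the times that witness coverage.

**Step 2 (compactness).** In each clip choose two consecutive interior turning points. Let $w_i$ solve (3) with the initial data of $\hat z_i(\cdot-\sigma)$ at the first. These data are bounded, and variation of constants gives
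$$\|\hat z_i(\cdot-\sigma)-w_i\|_{C^1}=O(\sqrt{\mathcal L}).$$
Along a subsequence, $\eta$ and the $w_i$ converge. The limits are nonconstant and satisfy (M) and (T). By App. C.1, $\eta\to\eta(n,n\zeta)$ with $n\in\{1,2\}$, and the limiting latents are nonzero multiples of the position or of the Lagrangian, respectively.

**Step 3 (the frequency error).** Write the roots of $\eta$ as $-\kappa\pm i\nu$. The derivative $w_1'$ is zero at one turning point and $O(\delta)$ at the next. Hence $\sin(\nu P/2)=O(\delta)$, and $\nu=n\omega+O(\delta)$.

Replacing $\eta$ by $\eta(n,\kappa)$, with the same initial data, changes each $w_i$ by $O(\delta)$. It turns $w_i$ into $a_iC$, with $a_i$ tending to a nonzero limit. So (7) holds up to $O(\delta)$, and
$$H(\eta(n,\kappa);s_1,s_2,s_3)=O(\delta).$$
This function of $\kappa$ vanishes at $n\zeta$. If that zero is simple, then $\kappa-n\zeta=O(\delta)$, which contradicts the choice of the sequence.

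**Step 4 (the zero is generically simple).** Otherwise $\partial_\kappa H$ vanishes at $\kappa=n\zeta$ throughout a chamber. As in Step 1 of Lemma B.1, $\partial_\kappa g(u)=cu$ for a real $c$. Hence
$$\Psi=\partial_\kappa\log C-c\log y$$
is an even function of $p$.

By (8), $\partial_\kappa\log C=-t-C'/(\eta_0C)$. At $\kappa=n\zeta$, the ratio $C'/C$ is a rational function of $p$. Also $dt/dp=-1/q$ and $d\log y/dp=-p/q$. The identity $\Psi'(p)+\Psi'(-p)=0$ therefore says that
$$\frac{1+cp}{q(p)}+\frac{1-cp}{q(-p)}$$
is the derivative of a rational function. But its residue at $\lambda_1$ is $(1+c\lambda_1)/q'(\lambda_1)$, which is nonzero because $\lambda_1$ is not real. This proves (4).

**Step 5 (excluding the Lagrangian).** If the last assertion fails, take a sequence with $\|\eta-\gamma\|/\delta\to\infty$ and $\Lambda\epsilon^2\to0$. The steps above apply, and it remains to exclude $n=2$.

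Choose $t<t'$ in $I_1$, on opposite sides of a turning point, with $z_1(t)=z_1(t')$. The frames at these times differ by $O(\epsilon^2)$, so the limiting latent takes equal values there. The Lagrangian $L=\mathcal E-2\gamma_0z^2$ does not, since $\mathcal E$ is strictly decreasing. Hence $n=1$. ∎

### C.5 Proof of Theorem 4.8

**Step 1 (reading velocity from moments).** The exposure averages of $z,z^2,z^3$ are affine functions of the frame. The quantities $\bar z,\mu_2,\mu_3$ are fixed polynomials in these averages.

Put $\bar v=\bar z'$. For small $\epsilon$, the pair $(\bar z,\bar v)$ determines the solution linearly, so $\mu_k$ is a form of degree $k$ in $(\bar z,\bar v)$. Its time derivative vanishes when $\bar v=0$, so it has no term linear in $\bar v$. By (10),
$$\epsilon^{-2}\mu_2=A_2\bar v^2+B_2\bar z^2,\qquad \epsilon^{-4}\mu_3=A_3\bar v^3+B_3\bar z\bar v^2+D_3\bar z^3 .$$
The coefficients are bounded, with $A_2\to\frac13$ and $A_3\to-\frac2{15}\gamma_1\ne0$.

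Thus $\bar z,\bar v^2,\bar v^3$ are exact polynomials in the three averages, with coefficients $O(1)$, $O(\epsilon^{-2})$ and $O(\epsilon^{-4})$. Clipping the averages smoothly outside a fixed bounded set gives smooth functions of the frame with Lipschitz constants of these orders.

**Step 2 (the Lagrangian).** Encode $\bar v^2-\gamma_0\bar z^2$. Since $\bar z$ solves (1), Proposition 4.1 gives part 1.

**Step 3 (arbitrary damping).** On $\mathbb R^2\setminus\{0\}$ define
$$f_\kappa\big(e^sy(t),e^sy'(t)\big)=e^{\kappa s/\zeta}\,C_{\eta(1,\kappa)}(t).$$
The coordinates $(s,t)$ cover the punctured plane, with deck transformation $(s,t)\mapsto(s+\zeta P,t+P)$. By (6), $f_\kappa$ is well defined and smooth. Along every nonzero solution of (1), it solves (3) with $\eta=\eta(1,\kappa)$. Also $f_\zeta(z,v)=z$, and $\partial_vf_\kappa(z,0)=0$ because $C$ satisfies (T).

Write $f_\kappa=z+(\kappa-\zeta)G_\kappa$, where $G_\kappa$ is jointly smooth in $(\kappa,z,v)$. Multiply $G_\kappa$ by a function of the energy that is compactly supported in $(0,\infty)$ and equals $1$ near the clips. A smooth function that is even in $v$ is a smooth function of $v^2$ and its remaining variables (Whitney, 1943). Since $\partial_vG_\kappa(z,0)=0$, it follows that
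$$G_\kappa=G^0_\kappa(z,v^2)+v^3G^1_\kappa(z,v^2).$$

Extend this to a smooth function of $(z,v^2,v^3)$ with fixed compact support, and compose $f_\kappa$ with the maps of Step 1. The resulting encoder has zero residual and $\Lambda=O(1+|\kappa-\zeta|\epsilon^{-4})$.

In both constructions the latents converge as $\epsilon\to0$ to nonconstant functions, uniformly for $\kappa$ in a compact set. A fixed rescaling therefore meets the variance floor. ∎
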